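# Pac-learning Unambiguous Tree Clauses under Branching Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nondeterminate clauses of constant locality are pac-learnable, but a single free variable with an unbounded locale makes learning as hard as learning DNF. For one such variable, the difficulty is known to disappear when its possible bindings are drawn independently. We extend this to tree-shaped clauses with any number of variables and any depth, provided they are "unambiguous": no individual passes the tests of two sibling variables. We present two formal results. First, unambiguous tree clauses are properly pac-learnable in polynomial time under branching distributions. In these distributions individuals are generated independently, attribute vectors have arbitrary unknown distributions, and numbers of children are ultra-log-concave (for instance constant, binomial or Poisson). Second, if local pseudorandom generators of polynomial stretch exist, neither unambiguity nor the branching assumption can be dropped.

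## Introduction

A basic problem of inductive logic programming is to learn clauses whose variables can have many bindings. Cohen [1994] showed that this is possible for clauses of constant *locality*, and that such clauses subsume the constant-depth determinate clauses of Džeroski, Muggleton and Russell [1992]. His algorithm lists every possible locale, so it cannot handle a variable on which many literals depend.

Under arbitrary distributions there is little room to go further. Clauses with a bounded number of free variables are as hard to learn as DNF [Cohen, 1993], and DNF is hard under cryptographic assumptions [Daniely and Vardi, 2021]. Requiring the clause to be acyclic does not help [Kietz, 1993; ten Cate *et al.*, 2024].

Multiple-instance learning suggests a way forward. There the target is in effect one existential statement, "some child of the example passes this test". If the children are independent, such a target can be learned [Long and Tan, 1998; Auer *et al.*, 1998]. Blum and Kalai [1998] proved this for arbitrary distributions of the individual child, by a reduction to learning with noise.

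Concepts that demand several kinds of children are common in applications [Weidmann *et al.*, 2003]. The guarantees we know for them need constant dimension [Goldman *et al.*, 2001] or concern sample size [Sabato and Tishby, 2012]. There is a reason for this gap. With many existential variables, the effect of one child on the label may reveal only whether it passes *some* test. That is a DNF formula again, and it includes decision trees even if the tests exclude one another.

In this paper we give a polynomial-time algorithm for tree-shaped clauses with mutually exclusive sibling tests, when examples come from a branching distribution. Locality, depth, indeterminacy and the number of free variables are all unbounded. The attributes of an individual may be arbitrarily correlated.

The algorithm looks at *pairs* of children. A second child that passes the same test as the first is redundant, and a log-concavity argument shows that this effect cannot be cancelled. We obtain a positive semidefinite quadratic form that can be estimated from examples, and we recover the tests from it. We also show that removing either restriction makes the problem cryptographically hard.

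## Formal Preliminaries

### Tree Clauses

An *example* $e$ is a finite rooted ordered tree with $|e|$ nodes. Each node $v$ has an attribute vector $x(v)\in\{0,1\}^n$. We regard $e$ as the set of facts $child(u,v)$ for its edges, together with the facts $a_i(v)$ for which $x_i(v)=1$. Edge labels and negated attributes can be encoded as further attributes.

A *tree clause* has one head variable. Its $child$ literals arrange its variables in a tree rooted at the head variable, and its other literals have the form $a_i(Y)$. The *test* $P_Y\subseteq\{0,1\}^n$ of a variable $Y$ is the set of vectors satisfying the attribute literals on $Y$. We call any set of this form a *conjunction*.

A node $v$ *succeeds* for $Y$ if, for each child $Z$ of $Y$, some child of $v$ has its vector in $P_Z$ and succeeds for $Z$. This depends only on what lies strictly below $v$. The clause *covers* $e$ if the root passes the test of the head variable and succeeds for it. This is the usual Prolog semantics. We write $b=1$ if the target clause covers $e$, and $b=0$ otherwise.

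### Branching Distributions

A nonnegative sequence is *log-concave* if its support is an interval and $c_r^2\ge c_{r-1}c_{r+1}$. Products and convolutions of log-concave sequences are log-concave [Karlin, 1968]. A random natural number $N$ is *ultra-log-concave* if $r!\Pr[N=r]$ is log-concave. Examples are constants, Poisson variables, and sums of independent Bernoulli variables.

A *branching distribution* is given by a distribution $D_d$ on $\{0,1\}^n$ and an ultra-log-concave variable $N_d$ for each depth $d\ge0$. A node of depth $d$ draws its vector from $D_d$ and its number of children from $N_d$. All draws are independent, and nothing is assumed about the $D_d$.

The distribution has *size at most $s$* if $E|e|^4\le s^4$. This holds in particular if no example has more than $s$ nodes.

### Pac-learnability

We use Valiant's [1984] model, restricted to these distributions. The learner receives $n,s,\epsilon,\delta$ and independent labeled examples $(e,b)$. It is not told the $D_d$ or the $N_d$. The *error* of a hypothesis is the probability that it mislabels a new example.

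## The Unambiguity Constraint

A tree clause is *unambiguous* for a branching distribution if $D_d(P_Y\cap P_Z)=0$ whenever $Y$ and $Z$ are distinct siblings of depth $d$. For example, the following clause is unambiguous if no transaction is both a deposit and a transfer.

```
flagged(A) ←
    child(A,T), deposit(T), cash(T),
    child(A,U), transfer(U), foreign(U),
    child(U,R), shell_company(R).
```

A node *matches* $Y$ if it has the same depth as $Y$, and the nodes on the path from the root to it pass the corresponding tests on the path to $Y$. For an unambiguous clause, almost surely no node matches two variables. Thus unambiguity is the reverse of determinacy. Determinacy gives each variable at most one individual, while unambiguity gives each individual at most one variable.

## Formal Results

### Learnability of Unambiguous Tree Clauses

Our main result is the following.

**Theorem 1** *There is an algorithm with the following property. For every branching distribution of size at most $s$, and every target tree clause $C$ that is unambiguous for it, the algorithm outputs a tree clause of error at most $\epsilon$ with probability at least $1-\delta$. It uses $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$ examples, and runs in time polynomial in these parameters and the total size of the examples.*

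The proof has four parts. We first find the variables that matter. We next show how to recover conjunctions from a quadratic form. We then use this to grow a tree of candidate variables, and finally we remove the spurious candidates.

**Proof:** It suffices to achieve error $4\epsilon$. Put
$$L=s/\epsilon,\qquad \rho=\frac{\epsilon}{12L^4},\qquad \kappa=\frac{\rho^2}{40L^4}.$$
The learner first estimates $p=\Pr[b=1]$ to within $\epsilon$. If the estimate is below $2\epsilon$, it outputs a chain of $\lceil L\rceil$ free variables with no attribute literals. By Markov's inequality this covers an example with probability at most $\epsilon$, so its error is at most $4\epsilon$. From now on we assume $p\ge\epsilon$.

#### The variables that matter

For a variable $Y$ of depth $d$, let $S_Y$ be the event that a node of depth $d$ succeeds for $Y$. We identify events with their indicators. Put $\theta_Y=\Pr[S_Y]$ and $q_Y=\theta_YD_d(P_Y)$.

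Each node that matches a variable has one success bit, and $b$ is computed monotonically from these bits, bottom up. Call such a node *pivotal* if flipping its bit flips $b$. Let $I_Y$ be the expected number of pivotal nodes matching $Y$, and define the *weight* $w_Y=I_Y\theta_Y$. The weight is the probability that the example is positive and all its proofs bind $Y$ to the same node.

Whenever $Y$ is fixed we use the following notation. Its children are $Z_1,\dots,Z_m$, and we shorten the subscript $Z_j$ to $j$. We write $D=D_{d+1}$, $N=N_d$, $\nu_r=\Pr[N=r]$ and $G(z)=\sum_r\nu_rz^r$. The function $G$ is entire.

A child node *fills role $j$* if it passes $P_j$ and succeeds for $Z_j$. This has probability $q_j$, and no child fills two roles. By inclusion and exclusion, $\theta_Y=F(q_1,\dots,q_m)$, where
$$F(q)=\sum_{J\subseteq[m]}(-1)^{|J|}G\Big(1-\sum_{j\in J}q_j\Big)=\int_0^{q_1}\!\!\cdots\!\int_0^{q_m}G^{(m)}\Big(1-\sum_jt_j\Big)\,dt.\tag{1}$$
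For constant $N$ this is a case of the formula of Olkin and Sobel [1965].

Let $\beta_j(r)$ be the probability that $r$ children leave role $j$, and no other role, unfilled. Differentiating the sum in (1) gives the partial derivatives
$$F_j=\sum_r\nu_r\,r\,\beta_j(r-1),\qquad F_{jj}=-\sum_r\nu_r\,r(r-1)\,\beta_j(r-2).\tag{2}$$

A *path* is a sequence $\pi=(K_0,\dots,K_d)$ of subsets of $\{0,1\}^n$. A node of depth $d$ *follows* $\pi$ if the vectors from the root down to it lie in $K_0,\dots,K_d$. Let $I(\pi,Y)$ be the expected number of pivotal nodes that follow $\pi$ and match $Y$.

**Lemma 2**

*(a) $C$ has at most $L$ variables, and $\theta_Y\ge q_Y\ge1/L$ for each of them.*

*(b) The head variable has weight $p$, and $w_j=I_Yq_jF_j\le w_Y$. In particular $I_YF_j\le Lw_j$.*

*(c) Let $\psi(v)$ be an integrable function, with mean zero, of what lies strictly below a node $v$ of depth $d$. For every path $\pi$ of depth $d$,*
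$$E\Big[b\sum_{v\text{ follows }\pi}\psi(v)\Big]=\sum_{Y\text{ of depth }d}I(\pi,Y)\,E[S_Y\psi].$$

**Proof of lemma:** (a) A positive example has a distinct node for each variable. Since $E|e|\le s$ and $p\ge\epsilon$, there are at most $L$ variables. A positive example also has a successful node matching $Y$, and the expected number of these is at most $sq_Y$.

(b) A child of a node $v$ matching $Y$ is a pivotal match of $Z_j$ exactly when $v$ is pivotal, the child passes $P_j$, and its siblings leave just role $j$ unfilled. By (2), $I_j=I_YD(P_j)F_j$, and so $w_j=I_Yq_jF_j$. Now $q_jF_j$ is the probability that all roles are filled and role $j$ is filled exactly once. This is at most $\theta_Y$.

(c) If $v$ matches $Y$, then $b=b_0+[v\text{ is pivotal}]\,S_Y(v)$, where $b_0$ is the label obtained by forcing the bit of $v$ to zero. The value $b_0$, pivotality, and following $\pi$ are all independent of what lies strictly below $v$. If $v$ matches nothing, that part of the tree does not affect $b$. Now sum over all possible positions $v$. ∎

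The next lemma records the standard negative dependence that comes from ultra-log-concavity. For sequences $f,f'$, call $f'$ *milder* than $f$ if $f'(k)f(k')\ge f'(k')f(k)$ whenever $k<k'$.

**Lemma 3** *Let $N$ be ultra-log-concave. Let each of $N$ independent, identically distributed children belong to at most one of the classes $1,\dots,m$, and let $n_j$ be the size of class $j$.*

*(a) Let $f_j,f'_j$ be log-concave sequences with values in $[0,1]$, with $f'_j$ milder than $f_j$. Put $V_J=E\big[\prod_{j\in J}f'_j(n_j)\prod_{j\notin J}f_j(n_j)\big]$. For distinct $i,j\notin J$,*
$$V_{J\cup\{i,j\}}V_J\le V_{J\cup\{i\}}V_{J\cup\{j\}}.$$

*(b) The events "$n_m=0$" and "$n_j\ge1$ for all $j<m$" are nonnegatively correlated.*

*(c) Every derivative of $G$ is log-concave on $(0,\infty)$.*

**Proof of lemma:** For a log-concave sequence $c$, write $[X,U]=\sum_{k,l}c_{k+l}X_kU_l$. By the Cauchy–Binet formula, $[X',U'][X,U]-[X',U][X,U']$ equals
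$$\sum_{k<k',\ l<l'}(X'_kX_{k'}-X'_{k'}X_k)\,(c_{k+l}c_{k'+l'}-c_{k+l'}c_{k'+l})\,(U'_lU_{l'}-U'_{l'}U_l).$$
The middle factor is nonpositive. So the sum is nonpositive if $X'$ is milder than $X$ and $U'$ is milder than $U$.

(a) Put the remaining children in a class $0$, and let $\alpha_0,\dots,\alpha_m$ be the class probabilities. The counts have probability $r!\,\nu_r\prod_h\alpha_h^{n_h}/n_h!$, where $r=\sum_hn_h$. Sum out all counts but $n_i$ and $n_j$. This leaves an expression $[X,U]$, with $X_k=f_i(k)\alpha_i^k/k!$ and $U_l=f_j(l)\alpha_j^l/l!$ or their primed versions. The sequence $c$ is a convolution of $r!\,\nu_r$ with reversed log-concave sequences, so it is log-concave.

(b) We may assume that the second event has positive probability. Take $f_j(k)=[k\ge1]$ and $f'_j=1$ for $j<m$, and take $f_m=1$ and $f'_m(k)=[k=0]$. By (a), the ratio $V_{J\cup\{m\}}/V_J$ does not increase as $J$ grows from $\emptyset$ to $[m-1]$. This is the claim.

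(c) For the $h$-th derivative take $c_k=(k+h)!\,\nu_{k+h}$. For $y,z>0$ take $X'_k=U'_k=z^k/k!$ and $X_k=U_k=(z+y)^k/k!$. We obtain $G^{(h)}(2z)\,G^{(h)}(2z+2y)\le G^{(h)}(2z+y)^2$. ∎

The following inequality is the reason that pairs of children are informative.

**Lemma 4** *The function $\log F$ is concave in $(\log q_1,\dots,\log q_m)$ on the region where all $q_j>0$ and $\sum_jq_j\le1$. Hence for every $y\in\mathbb R^m$,*
$$\frac{(\nabla F\cdot y)^2}{F}-y^{T}(\nabla^2F)\,y\ \ge\ \sum_j\frac{F_j}{q_j}\,y_j^2.\tag{3}$$

**Proof of lemma:** Substitute $t_j=\exp z_j$ in (1). The integrand becomes
$$G^{(m)}\Big(1-\sum_j\exp z_j\Big)\exp\Big(\sum_jz_j\Big)$$
on the convex region where $z_j\le\log q_j$ for all $j$ and $\sum_j\exp z_j<1$. The function $G^{(m)}$ is nondecreasing and log-concave, and its argument is concave. So the integrand is jointly log-concave in $z$ and $\log q$. Marginals of log-concave functions are log-concave [Prékopa, 1973], which proves the first claim.

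The Hessian in the logarithmic coordinates has entries
$$q_iq_j\big(F_{ij}/F-F_iF_j/F^2\big)+[i=j]\,q_jF_j/F.$$
It is negative semidefinite, on the boundary by continuity. Evaluating it at the vector $(y_j/q_j)_j$ gives (3). ∎

For a free variable $Z$, let $u_Z$ be the probability that a node at the depth of $Z$'s parent has no child passing $P_Z$. Call $Z$ *essential* if $w_Z\ge\rho$ and $u_Z\ge\rho$.

A *subtree* is a set $\mathcal K$ of variables that contains the head variable and is closed under taking parents. Let $C_{\mathcal K}$ be the restriction of $C$ to $\mathcal K$, and let $p_{\mathcal K}$ be the probability that it covers an example. It covers everything that $C$ covers.

**Lemma 5**

*(a) The probability $\mu_j=\sum_r\nu_r\beta_j(r)$ that just role $j$ is unfilled satisfies $I_Y\mu_j\le3L^2w_j$.*

*(b) If a subtree $\mathcal K$ contains all essential variables, then $p_{\mathcal K}\le p+2\epsilon/3$.*

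**Proof of lemma:** (a) For $r<m-1$ we have $\beta_j(r)=0$. If $r\ge m$ children fill $m-1$ roles, one of them is redundant, so $\beta_j(r)\le r\beta_j(r-1)$. These terms contribute at most $F_j$.

For the remaining term we claim $\nu_{m-1}\le2L\nu_m$. Otherwise, since $\nu$ is log-concave, $\Pr[N\ge m]<\sum_{i\ge1}(2L)^{-i}\le1/L$, contradicting $\theta_Y\ge1/L$. So this term is at most $2LF_j$. Hence $\mu_j\le3LF_j$, and Lemma 2(b) applies.

(b) The variables of weight at least $\rho$ form a subtree $\mathcal H$. For $Y\in\mathcal H$ let $\theta'_Y$ be its success probability in $C_{\mathcal H}$, and put $R_Y=\theta'_Y/\theta_Y$.

Apply Lemma 3(a) with classes $P_1,\dots,P_m$ and $f_j(k)=1-(1-\theta_j)^k$. Take $f'_j(k)=1-(1-\theta'_j)^k$ if $Z_j\in\mathcal H$, and $f'_j=1$ otherwise. These sequences are concave, hence log-concave. Each $f'_j$ is milder than $f_j$. In the first case this follows from $f_j(k)=\theta_j\sum_{i<k}(1-\theta_j)^i$ and $\theta'_j\ge\theta_j$; in the second, from the monotonicity of $f_j$. Repeated use of the lemma gives
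$$R_Y=V_{[m]}/V_\emptyset\le\prod_j\big(V_{\{j\}}/V_\emptyset\big).$$
If $Z_j\notin\mathcal H$, the $j$-th factor is $1+\mu_j/\theta_Y$. If $Z_j\in\mathcal H$, it is the factor by which $F$ grows when $q_j$ is multiplied by $R_j$. By the concavity in Lemma 4, this is at most $R_j^{\,q_jF_j/F}=R_j^{\,w_j/w_Y}$. Therefore
$$w_Y\log R_Y\le\sum_{Z_j\in\mathcal H}w_j\log R_j+\sum_{Z_j\notin\mathcal H}I_Y\mu_j.$$
Unwinding this from the head variable and using (a), we get $p\log(p_{\mathcal H}/p)\le3L^3\rho$. Thus $\log(p_{\mathcal H}/p)\le\epsilon/4$, and $p_{\mathcal H}\le p+\epsilon/2$.

Finally, each $Z\in\mathcal H\setminus\mathcal K$ has $u_Z<\rho$. Except with probability $sL\rho\le\epsilon/12$, for every such $Z$, every node at the depth of $Z$'s parent has a child passing $P_Z$. Then any proof of $C_{\mathcal K\cap\mathcal H}$ extends to a proof of $C_{\mathcal H}$. So $p_{\mathcal K}\le p_{\mathcal K\cap\mathcal H}\le p_{\mathcal H}+\epsilon/12$. ∎

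#### Recovering conjunctions from a quadratic form

**Lemma 6** *Let $W\ge1$ and let $D$ be a distribution on $\{0,1\}^n$. Let $P_1,\dots,P_m$, with $m\le W$, be conjunctions that are pairwise disjoint up to null sets and have $D(P_j)\ge1/W$. Let $g_j$ be the indicator of $P_j$, and let*
$$Q(\phi)=\sum_{i,j}A_{ij}\,\mathrm{Cov}_D(g_i,\phi)\,\mathrm{Cov}_D(g_j,\phi).$$
*Suppose the symmetric matrix $A$ satisfies, for some $\omega_1,\dots,\omega_m\in[0,1]$,*
$$A\succeq\mathrm{diag}(\omega)\qquad\text{and}\qquad A_{jj}\le W\sqrt{\omega_j}\ \text{ for all }j.$$
*There is an algorithm that is given $n,W,\delta$, samples from $D$, and inverse-polynomially accurate values of $Q$ on polynomially bounded functions, and runs in time $\mathrm{poly}(n,W,1/\delta)$. It outputs circuits for pairwise disjoint sets $K$, each with a conjunction $\widehat K\supseteq K$. With probability at least $1-\delta$, for every $j$ with $\omega_j\ge1/W$, some output satisfies $\widehat K\subseteq P_j$ and $D(P_j\setminus K)\le1/W$.*

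**Proof of lemma:** Inner products and norms are those of $L^2(D)$. Put $\bar g_j=g_j-Eg_j$. The algorithm uses a small parameter $\tau$ and a large parameter $B$, both fixed below.

*Building features.* We keep a list of functions $\Phi=(\phi_1,\dots,\phi_t)$, initially empty, with $|\phi_i|\le1+B$ and $\|\phi_i\|\le2$. Let $\Lambda=\mathrm{Id}+E[\Phi\Phi^T]$, and let
$$Tf=\big(\Lambda^{-1}E[f\Phi]\big)\cdot\Phi$$
be the ridge regression of $f$ on $\Phi$. Then $\mathrm{Id}-T=(\mathrm{Id}+\sum_i\phi_i\otimes\phi_i)^{-1}$, so $T$ is self-adjoint and $0\preceq T\preceq\mathrm{Id}$.

Put $h_j=Eg_j+T\bar g_j$ and $\Delta_j=g_j-h_j=(\mathrm{Id}-T)\bar g_j$. The algorithm does not know these functions, but for any $\psi$,
$$Q(\psi-T\psi)=\sum_{i,j}A_{ij}\langle\Delta_i,\psi\rangle\langle\Delta_j,\psi\rangle\ge\sum_j\omega_j\langle\Delta_j,\psi\rangle^2.\tag{4}$$

In each round, compute an estimate $\widehat\Lambda$ with $\Lambda\preceq\widehat\Lambda\preceq2\Lambda$. Let
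$$\Omega=\{x:\Phi(x)^T\widehat\Lambda^{-1}\Phi(x)\le B^2\}.$$
By Markov's inequality $D(\Omega)\ge1-t/B^2$. A *probe* is a function
$$\psi=(c_0+c\cdot\Phi)\,1_\Omega\,a,\qquad c_0^2+c^T\widehat\Lambda c\le1,\qquad a\in\{1,\,1-x_1,\dots,1-x_n\}.$$
Every probe has $|\psi|\le1+B$ and $\|\psi\|\le2$.

For fixed $a$, the quantity $Q(\psi-T\psi)$ is a quadratic form in $(c_0,c)$. Its matrix is obtained by a fixed number of matrix operations from $\Lambda^{-1}$, expectations under $D$, and values of $Q$ (by polarization). Since $\Lambda\succeq\mathrm{Id}$, it can be approximated to any inverse-polynomial accuracy. So $n+1$ eigenvalue computations either find a probe with $Q(\psi-T\psi)\ge\tau^2/2$, or certify that $Q(\psi-T\psi)\le\tau^2$ for all probes. In the first case we append the probe to $\Phi$. In the second we stop. Each round makes fresh estimates for the features actually chosen, so estimation errors do not accumulate.

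*The number of rounds.* The potential $\sum_{i,j}A_{ij}\langle\bar g_i,(\mathrm{Id}-T)\bar g_j\rangle$ lies between $0$ and $W^3$. By the Sherman–Morrison formula, appending $\psi$ lowers it by
$$\frac{Q(\psi-T\psi)}{1+\langle\psi,(\mathrm{Id}-T)\psi\rangle}\ge\frac{\tau^2}{10}.$$
Hence $t\le10W^3/\tau^2$.

*The final features fit the conjunctions.* The coefficients of $h_j$ satisfy
$$c_0^2+c^T\Lambda c=(Eg_j)^2+\langle\bar g_j,T\bar g_j\rangle\le1.$$
So $\frac12h_j1_\Omega a$ is a probe, and so is $1_\Omega$. If $\omega_j>0$, put $\tau_j=2\tau/\sqrt{\omega_j}$. By (4), at termination $|\langle\Delta_j,h_j1_\Omega a\rangle|$ and $|\langle\Delta_j,1_\Omega\rangle|$ are at most $\tau_j$.

If attribute $i$ occurs in $P_j$, then $g_j(1-x_i)=0$, and so
$$E[h_j^2(1-x_i)1_\Omega]=-\langle\Delta_j,h_j(1-x_i)1_\Omega\rangle\le\tau_j.$$
Every point outside $P_j$ violates some such attribute. Thus $E[h_j^2(1-g_j)1_\Omega]\le n\tau_j$, and
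$$\|\Delta_j1_\Omega\|^2=\langle\Delta_j,1_\Omega\rangle+E[h_j(1-g_j)1_\Omega]-\langle\Delta_j,h_j1_\Omega\rangle\le2\tau_j+\sqrt{n\tau_j}.$$

Write $|y|_A=(y^TAy)^{1/2}$. Since $A$ is positive semidefinite, $|y|_A^2\le m\sum_jA_{jj}y_j^2$. The bound on $A_{jj}$ now gives
$$E\big[\,|\Delta(x)|_A^2\,1_\Omega\big]\le W^3\big(4\tau+\sqrt{2n\tau}\big).$$
Call $x$ *accurate* if it lies in at most one $P_j$ and $|\Delta(x)|_A\le1/(8\sqrt W)$. The inaccurate points have probability at most
$$\zeta=\frac{10W^3}{\tau^2B^2}+64W^4\big(4\tau+\sqrt{2n\tau}\big).$$
Let $\ell=\lceil W\ln(4W/\delta)\rceil$. Choose first $\tau$ and then $B$ so that $\zeta\le\delta/(4\ell)$ and $(3n+1)\zeta\le1/W$. Both $1/\tau$ and $B$ are polynomial.

*Clustering.* Define $\mathrm{dist}(x,x')=|h(x)-h(x')|_A$. Its square is the value of $Q$ on the function $\big(\Lambda^{-1}(\Phi(x)-\Phi(x'))\big)\cdot\Phi$. This is a quadratic form in $\Phi(x)-\Phi(x')$. After estimating its matrix once, we can compute dist on all pairs to within $1/(8\sqrt W)$. Call two points *close* if the computed value is at most $1/(2\sqrt W)$.

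Suppose $\omega_j\ge1/W$. Let $x,x'$ be accurate, with $x\in P_j$. Then $|g(x)-g(x')|_A$ is zero if $x'\in P_j$, and at least $1/\sqrt W$ otherwise. The computed distance differs from it by at most $3/(8\sqrt W)$. So $x'$ is close to $x$ exactly when $x'\in P_j$.

Draw $\ell$ centers from $D$. With probability at least $1-\delta/2$, all are accurate and every $P_j$ contains one. Assign each point to the first center close to it, if there is one. This defines disjoint cells. If $\omega_j\ge1/W$, the cell $M$ of the first center in $P_j$ agrees with $P_j$ on all accurate points.

For each cell $M$ and attribute $i$, estimate $D(M\cap\{x_i=0\})$ to within $\zeta$. Let $\widehat K$ be the conjunction of the attributes whose estimate is at most $2\zeta$, and let $K=M\cap\widehat K$. For the cell just described, every attribute of $P_j$ is included, so $\widehat K\subseteq P_j$. Also $D(P_j\setminus K)\le(3n+1)\zeta\le1/W$. We allow failure probability $\delta/2$ for all the estimates together. ∎

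The containment $\widehat K\subseteq P_j$ is exact. This is what keeps errors from compounding as we descend the clause.

#### Growing the candidates

Let $\pi$ be a path of depth $d$ and $\phi$ a function on $\{0,1\}^n$. Put $\bar\phi=\phi-E_{D_{d+1}}\phi$. For a node $v$ whose children have vectors $x^1,\dots,x^r$, let
$$\psi_1(v)=\sum_i\bar\phi(x^i),\qquad\psi_2(v)=\sum_{i\ne i'}\bar\phi(x^i)\bar\phi(x^{i'}).$$
Both have mean zero. For a set $K$, let $O_K(v)$ be the event that no child of $v$ has its vector in $K$, and let $u(K)$ be its probability at depth $d$. Write $\pi K$ for $\pi$ extended by $K$. With all sums taken over the nodes $v$ that follow $\pi$, define
$$Q_\pi(\phi)=\frac2\kappa\Big(E\Big[b\sum_v\psi_1(v)\Big]\Big)^2-E\Big[b\sum_v\psi_2(v)\Big],$$
$$\chi(\pi K)=E\Big[b\sum_v\big(u(K)-O_K(v)\big)\Big].$$

The learner proceeds as follows.

1. **Root.** For each attribute $i$, estimate $E[b(1-x_i(\text{root}))]$ to within $\xi=\kappa\epsilon/(2n)$. Let $K_0=\widehat K_0$ be the conjunction of the attributes whose estimate is at most $\xi$. The path $(K_0)$ is the first *candidate*.
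2. **Growth.** For each candidate $\pi$, of depth $d$, run Lemma 6 on $D_{d+1}$ and $Q_\pi$ with $W=5L^3/\kappa$. For each output $K$, estimate the expected number of nodes following $\pi K$ to within $\epsilon/12$. If the estimate is at least $\epsilon/3$, make $\pi K$ a candidate.
3. **Selection.** Estimate $\chi$ for each candidate other than $(K_0)$ to within $\rho^2/10$. Keep $(K_0)$, the candidates whose estimate is at least $\rho^2/4$, and their prefixes. Output the tree clause with one variable for each kept path. Its test is the conjunction $\widehat K$ attached to the last set of the path.

A call to Lemma 6 returns no sets if it exceeds its time bound or cannot obtain its samples. Its output sets are disjoint whether or not its hypotheses hold. So each node follows at most one candidate. Each candidate has at least $\epsilon/4$ expected followers, so there are at most $4L$ candidates.

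To sample from $D_{d+1}$, we take the leftmost node of depth $d+1$ in a fresh example. Such a node exists with probability at least $\epsilon$ whenever $C$ has a variable of that depth, which is the only case in which we rely on Lemma 6.

The number $u(K)$ is the expected number of followers of $\pi$ with $O_K$, divided by the expected number of followers. The denominator is at least $\epsilon/4$. Everything else is computed from expectations of statistics bounded by a polynomial times $|e|^2$. Since $E|e|^4\le s^4$, Chebyshev's inequality shows that polynomially many fresh examples suffice for each estimate. By a union bound, all estimates and all calls that we rely on succeed with probability at least $1-\delta$. We assume this from now on.

Call a variable *strong* if its weight is at least $\kappa$. The strong variables form a subtree containing the essential ones.

**Lemma 7** *For each strong variable $Y$, of depth $d$, the algorithm produces sets $K_Y\subseteq\widehat K_Y\subseteq P_Y$ with $D_d(P_Y\setminus K_Y)\le\kappa$. The path $\pi_Y$ formed by the sets $K_X$, for $X$ from the head variable down to $Y$, is a candidate. Moreover $I_Y/2\le I(\pi_Y,Y)\le I_Y$.*

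**Proof of lemma:** For the head variable, $E[b(1-x_i(\text{root}))]=\theta_YD_0(P_Y\cap\{x_i=0\})$ and $\theta_Y\ge\epsilon$. So step 1 includes every attribute of $P_Y$, and loses mass at most $2n\xi/\epsilon=\kappa$.

Suppose the sets have been produced down to $Y$. Every follower of $\pi_Y$ matches $Y$. A node that matches $Y$ follows $\pi_Y$ with probability at least $(1-\kappa L)^L\ge1/2$. This is independent of pivotality, which depends on the vectors only through the tests they pass. Hence $\pi_Y$ has at least $\epsilon/2$ expected followers and is a candidate. Also $I=I(\pi_Y,Y)$ lies in $[I_Y/2,I_Y]$.

It remains to check the hypotheses of Lemma 6 for the children of $Y$. Lemma 2(a) gives $m\le W$ and $D(P_j)\ge1/W$.

Reweight the vector of each child by $1+z\bar\phi$, for small real $z$. This changes $q$ to $q+zy$, where $y_j=\theta_j\mathrm{Cov}_D(g_j,\phi)$. Thus
$$F(q+zy)=E\Big[S_Y\prod_i\big(1+z\bar\phi(x^i)\big)\Big].$$
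Comparing coefficients gives $E[S_Y\psi_1]=\nabla F\cdot y$ and $E[S_Y\psi_2]=y^T(\nabla^2F)y$. By Lemma 2(c), $Q_{\pi_Y}$ has the required form, with
$$A_{ij}=\theta_i\theta_j\Big(\frac2\kappa I^2F_iF_j-IF_{ij}\Big).$$
Since $IF\ge w_Y/2\ge\kappa/2$, inequality (3) gives
$$A\succeq\mathrm{diag}\big(IF_j\theta_j^2/q_j\big)\succeq\mathrm{diag}(IF_jq_j)\succeq\mathrm{diag}(w_j/2).$$

For the upper bound, recall that $IF_j\le Lw_j$. Also $I\cdot E[N^k]\le E|e|^k\le L^k$ for $1\le k\le3$.

If $m\ge2$, then $1-q_j\ge1/L$, so $\beta_j(r-2)\le L\beta_j(r-1)$. By (2) and the Cauchy–Schwarz inequality,
$$I|F_{jj}|\le L\sqrt{I\,E[N^3]\cdot IF_j}\le L^3\sqrt{w_j}.$$
So $A_{jj}\le(2L^2/\kappa+L^3)\sqrt{w_j}\le W\sqrt{w_j/2}$, and we take $\omega_j=w_j/2$.

If $m=1$, then $A_{11}\le2L^2/\kappa+L^2\le W$, and we take $\omega_1=\min(1,A_{11})\ge w_1/2$.

In both cases every strong child has $\omega_j\ge\kappa/2\ge1/W$. Lemma 6 therefore produces its sets. ∎

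#### Removing spurious candidates

Call a candidate *spurious* if it is not $\pi_Y$ for any strong $Y$.

**Lemma 8** *If $Z$ is essential, then $\chi(\pi_Z)\ge2\rho^2/5$. If $\pi$ is spurious, then $\chi(\pi)\le\rho^2/10$.*

**Proof of lemma:** Let $Y$ be strong and put $I=I(\pi_Y,Y)$. By Lemma 2(c),
$$\chi(\pi_YK)=I\big(\theta_Yu(K)-\Pr[S_Y\wedge O_K]\big).\tag{5}$$

Let $Z$ be an essential child of $Y$ and let $K=K_Z$. Then $u(K)\ge u_Z\ge\rho$ and $I\theta_Y\ge w_Z/2\ge\rho/2$. The event $S_Y\wedge O_K$ needs a child in $P_Z\setminus K$, so it has probability at most $\kappa E[N]$. Thus $\chi(\pi_Z)\ge\rho^2/2-L\kappa\ge2\rho^2/5$.

The shortest spurious prefix of a spurious candidate has the form $\pi_YK$, where $K$ is disjoint from $K_j$ for all strong $Z_j$. For these $j$ we have $D(K\cap P_j)\le\kappa$.

First consider $\pi_YK$ itself. Let $S'$ be the event that every strong role is filled by a child outside $K$. Then $\Pr[S']\ge\theta_Y-L\kappa E[N]$. By Lemma 3(b), $\Pr[S'\wedge O_K]\ge u(K)\Pr[S']$.

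By the same lemma, role $j$ is unfilled with probability at most $\mu_j/\theta_Y\le L\mu_j$. Hence
$$\Pr[S_Y\wedge O_K]\ge u(K)\theta_Y-L\kappa E[N]-L\sum_{Z_j\text{ not strong}}\mu_j.$$
By (5) and Lemma 5(a), $\chi(\pi_YK)\le L^2\kappa+3L^4\kappa\le\rho^2/10$.

Now let $\pi$ properly extend $\pi_YK$. Group the terms of $\chi(\pi)$ by the follower $v$ of $\pi_YK$ at or below which they occur. Each group is a function $\psi(v)$ of mean zero, bounded by the size of the subtree rooted at $v$. If $Y$ has no children, no such $v$ is pivotal, and $\chi(\pi)=0$ by Lemma 2(c).

Otherwise the expected number of nodes at the depth of $v$ is at least $\epsilon$, so $E|\psi|\le s/\epsilon=L$. The expected number of pivotal followers of $\pi_YK$ is
$$\sum_jIF_j\,D(K\cap P_j)\le\sum_jLw_j\,D(K\cap P_j)\le L^2\kappa.$$
By Lemma 2(c), $\chi(\pi)\le L^3\kappa\le\rho^2/10$. ∎

By Lemma 8, the kept paths are the $\pi_Y$ for $Y$ in a subtree $\mathcal K$ that contains all essential variables. The output is $C_{\mathcal K}$ with each test $P_Y$ replaced by $\widehat K_Y$. It can disagree with $C_{\mathcal K}$ only if some node at the depth of some $Y$ has its vector in $P_Y\setminus K_Y$. This has probability at most $sL\kappa<\epsilon/3$. By Lemma 5(b), the total error is at most $\epsilon$. This proves Theorem 1. ∎

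The attributes need not be primitive. Suppose each node carries a tuple of $n_e$ constants from a database with $n_b$ facts of arity at most $a$. Cohen [1994] shows that every $k$-local body over such a tuple is a conjunction drawn from at most $(n_b(n_e+ak)^a)^k$ locales, each of which can be evaluated in polynomial time. Taking these locales as the attributes gives the following.

**Corollary 9** *For fixed $k$ and $a$, Theorem 1 holds when each node draws a tuple of database constants in place of an attribute vector, and the test on each variable is an arbitrary $k$-local body over that tuple. The bounds are polynomial in $n_e$ and $n_b$.*

For examples with one node, the branching assumption and unambiguity are vacuous, and we are in the setting of Cohen's theorem.

### The Need for Both Restrictions

We use the following assumption, in the form given by Daniely and Vardi [2021].

*Local pseudorandom generators.* For every constant $c>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with this property. Draw a uniform $\sigma\in\{0,1\}^n$, and draw $n^c$ independent uniform $k$-tuples $(i_1,\dots,i_k)$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the bits $P(\sigma_{i_1},\dots,\sigma_{i_k})$ from independent uniform bits with advantage greater than $1/3$.

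**Theorem 10** *Under this assumption, Theorem 1 fails in each of the following cases, even if the hypothesis may be any circuit.*

*(a) The target need not be unambiguous. This holds already for clauses of depth one and a nonrandom number of children.*

*(b) The distribution need not be branching. This holds already for clauses with one free variable.*

Part (b) combines known results and is included for comparison.

**Proof:** (a) Suppose a learner exists. There is a constant $c>1$ such that, for any constant $s,\epsilon,\delta$, it runs in time $n^{c-1}$ for large $n$ on examples with at most $s$ nodes. Take $k$ and $P$ for this $c$.

Choose disjoint sets $V_1,\dots,V_k\subseteq[n]$ of size $\lfloor n/k\rfloor$. The root has $k$ children, each an independent uniform index in $\bigcup_hV_h$. Index $i$ is encoded by the vector whose only zero is in position $i$. Every set of indices is then a conjunction.

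The target has one variable with test $V_h$ for each $h$. For each $z\in P^{-1}(0)$ it has one more variable, with test
$$\bigcup_h\{i\in V_h:\sigma_i\ne z_h\}.$$
Call an example *transversal* if it has one child $i_h$ in each $V_h$. The target covers an example exactly when it is transversal and $P(\sigma_{i_1},\dots,\sigma_{i_k})=1$.

With probability $1-o(1)$, a constant fraction of the challenge tuples lie in $V_1\times\dots\times V_k$. To simulate a labeled example, draw $k$ children. If they are not transversal, label them negative. Otherwise replace them by an unused challenge tuple from this product, in random order, and use its bit as the label.

Run the learner with $\epsilon=k^{-k}/20$ and $\delta=1/20$. Accept if its hypothesis predicts the bit of one further such tuple, presented in random order. Transversal examples have probability at least $k^{-k}$. So pseudorandom bits are accepted with probability at least $9/10-o(1)$, and uniform bits with probability at most $1/2+o(1)$. This contradicts the assumption.

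(b) We use the reduction of Cohen [1993] and Auer *et al.* [1998]. Consider a DNF formula with $m$ terms. Give each child an attribute $(i,l)$ for every term number $i$ and Boolean literal $l$. Encode an assignment as a root with $m$ children, where child $j$ lacks attribute $(i,l)$ exactly when $i=j$ and $l$ is false.

The formula is true exactly when some child has every attribute $(i,l)$ with $l$ in term $i$. A learner for this clause would therefore learn DNF. Daniely and Vardi [2021] prove that, under the assumption, DNF cannot be learned in polynomial time with any efficiently evaluable hypotheses. ∎

## Conclusions

Locality makes a nondeterminate clause learnable by keeping its parts few enough to list. We have shown that, under branching distributions, unambiguous tree clauses can be learned even though their locales cannot be listed. For conjunctive tests, this takes the result of Blum and Kalai [1998] from one existential variable to arbitrarily many, nested to any depth. Determinacy still has a part in the argument: the only variables that must be learned are those that have a unique binding in a noticeable fraction of the examples.

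Several ingredients have precedents. Influences of single inputs and of pairs were used by Schapire [1994] to learn read-once formulas under product distributions, where the inputs are visible. Adding test functions until none correlates with the residual is the method of boosting and of multicalibration [Hébert-Johnson *et al.*, 2018]. The rule that turns a cell into a conjunction is that of Kearns [1998]. The new steps are the use of inequality (3) to exclude cancellation, and the recovery of many hidden conjunctions from the resulting form under an arbitrary distribution.

Some questions remain. In Theorem 10(a), the number of tests that one individual passes grows with the exponent being ruled out. We do not know what happens if each individual passes at most two sibling tests. Our proof also does not cover numbers of children that are not ultra-log-concave, such as geometric ones. Finally, the polynomial in Theorem 1 has high degree, and we have not tried to reduce it.
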